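# On the Optimality of Structural Stability Bounds for GATs: Degree versus Attention Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gany, Landrier, Cautis, Lakshmanan and Maniu recently bounded the drift of a single-head GATv1 network under edge perturbations, and showed that their bound never beats the trivial diameter bound. We determine the best constant in their theorem, up to an absolute factor per layer. With $L$ layers, neighborhoods of size at most $d$ and attention gain $\kappa$, its square is $\Theta(\min\{d,(1+\kappa)e^{2\kappa}\})^{L-1}$. In particular, it is bounded independently of both the number of nodes and the degrees. For unrestricted degrees we also find the growth per layer, which is $(1+o(1))\sqrt{2\kappa/e}\,e^{\kappa}$ as $\kappa\to\infty$. The upper bounds are informative below an explicit edge budget, can be expressed through attention masses, and cover multi-head GATv1 and GATv2.

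## 1 Introduction and Motivation

A structural stability bound controls the effect of adding or deleting edges on the output of a graph neural network. Such bounds are well developed when the aggregation weights do not depend on the features [2, 3, 4, 5]. Attention is harder, since a change in one representation also changes the weights of the next layer. Srinivasa et al. [6] treat one attention layer under spectral sparsification. For deep networks and arbitrary edge flips, the closest result we know is that of Gany et al. [1]. Their constant grows like $N^{L/2}$ on $N$ nodes, and they prove that their bound is never informative. They ask for sharper bounds based on attention masses, and for an extension to several heads.

A related literature studies the Lipschitz constant of one attention layer with respect to its input features [7, 8, 9]. Building on [10], Castin et al. [9] state an upper bound that is exponential in the size of the scores and independent of the sequence length. They obtain an exponential lower bound from two very unbalanced clusters.

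We address both questions of [1] and prove matching lower bounds. Two ingredients are familiar: counting the nodes that a perturbation can reach, as with the computation trees of [4], and exploiting degree normalization, as done for linear propagation in [5]. The sharp rate needs two more. For the upper bound, we use a metric in which the variance that makes attention sensitive also pays for that sensitivity. The underlying Cauchy–Schwarz step is the one in the Cramér–Rao inequality. For the lower bound, we build a fixed undirected graph that recreates an unbalanced configuration, of the kind used in [9], at every layer. We do not revisit the results of [1] on GINs.

## 2 Preliminaries on Graph Attention Networks

**Graphs.** Graphs are simple and undirected, with adjacency matrix $S\in\{0,1\}^{N\times N}$. The attention neighborhood of node $i$ is $\mathcal N_S(i)=\{j:S_{ij}=1\}\cup\{i\}$, and $d_i(S)$ is its size. We write $|\cdot|$ for the Euclidean norm, and $\|X\|_{2,\infty}=\max_i|X_i|$ for a feature matrix with rows $X_i$.

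**Definition 2.1 (GAT).** An $L$-layer GAT maps $(S,X)$ to $\Phi(S,X)=H^{(L)}$, where $H^{(0)}=X$. Head $h$ of layer $\ell$ has a matrix $W^{\ell,h}$ and a score function $g^{\ell,h}$. At node $i$ it computes
$$
\sum_{j\in\mathcal N_S(i)}P^{\ell,h}_{ij}(S,H^{(\ell)})\,H^{(\ell)}_jW^{\ell,h},
\qquad
P^{\ell,h}_{ij}(S,H)=\frac{\exp g^{\ell,h}(H_i,H_j)}{\sum_{k\in\mathcal N_S(i)}\exp g^{\ell,h}(H_i,H_k)}.
$$
We set $P^{\ell,h}_{ij}=0$ for $j\notin\mathcal N_S(i)$. To obtain $H^{(\ell+1)}_i$, the heads are concatenated or averaged, and an elementwise $1$-Lipschitz activation fixing $0$ is applied.

GATv1 [11] uses $g(x,y)=\operatorname{LeakyReLU}(a^\top[xW\,\Vert\,yW])$, with slope in $[0,1]$. GATv2 [12] uses $g(x,y)=a^\top\operatorname{LeakyReLU}(xU+yV)$.

Let $w_\ell^2$ be the sum of $\|W^{\ell,h}\|_{op}^2$ over the heads if they are concatenated, and its mean if they are averaged. Put
$$B_\ell=\|X\|_{2,\infty}\prod_{t<\ell}w_t .$$
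For one head these are the constants of [1]. We assume $B_L>0$, since otherwise the output is zero.

**Definition 2.2 (Gains).** The network has *key gain* $\kappa$ and *query gain* $\nu$ if every score function of layer $\ell$ satisfies
$$
|g(x,y)-g(x',y')|\le\frac{\nu|x-x'|+\kappa|y-y'|}{B_\ell}
$$
on the ball of radius $B_\ell$.

For GATv1 one may take $\kappa=\nu=\max_{\ell,h}|a^{\ell,h}|\,\|W^{\ell,h}\|_{op}B_\ell$. For GATv2, replace $W$ by $V$ for $\kappa$ and by $U$ for $\nu$.

## 3 Stability of GATs – The main theorems

This section states the upper bounds and their optimality. The proofs are in the appendices.

**Setting.** One network is run with the same input on two graphs $S\ne\widehat S$ with the same vertices. We write
$$
\Delta=\|\Phi(S,X)-\Phi(\widehat S,X)\|_F,\qquad \delta=\|S-\widehat S\|_F,
$$
so that $k$ edge flips give $\delta^2=2k$. The integer $d\ge2$ bounds the size of every attention neighborhood in both graphs. Empty sums are $0$, and $0^0=1$.

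For single-head GATv1, with $\kappa_r=|a^{r}|\,w_rB_r$, Theorem 2 of [1] reads
$$
\Delta\le\delta B_L\sqrt{2N}\sum_{t=0}^{L-1}\prod_{r=t+1}^{L-1}\sqrt d\,\Bigl(1+\kappa_r\sqrt{N/2}\Bigr). \tag{1}
$$

**Informativeness.** Output rows have norm at most $B_L$, so $\Delta\le U_{\rm diam}:=2\sqrt N B_L$. Following [1], a bound is *informative* if it is strictly below $U_{\rm diam}$.

### 3.1 Stability of GATs

**Theorem 1 (Stability of GATs).** Let $\Phi$ be an $L$-layer GAT, $L\ge1$, with any number of heads and gains $\kappa,\nu$. Define
$$
\lambda=(1+2\kappa+\nu)e^{2\kappa},\qquad
\mu=\min\{d-2,\lambda\},\qquad
\theta=\nu+e^{\kappa}\sqrt{1+2\kappa/e}.
$$
Then
$$
\Delta\le 2\,\delta B_L\Bigl(\sum_{t=0}^{L-1}\mu^t\Bigr)^{1/2} \tag{2}
$$
and
$$
\Delta\le \pi\,\delta B_L\Bigl(1+(1+\kappa+\nu)e^{\kappa}\sum_{t=0}^{L-2}\theta^t\Bigr). \tag{3}
$$

Neither bound involves $N$, and both remain finite as $d\to\infty$. The right side of (1) is at least $\delta B_L\sqrt{2N}\sum_{t<L}d^{t/2}$. Thus (2) improves on (1) by a factor of at least $\sqrt{N/2}$ on every instance. For fixed $d$, $L$ and positive $\kappa_r$, the factor has order $N^{L/2}$.

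Dividing (2) by $U_{\rm diam}$ gives the following criterion.

**Corollary 1.1 (Informativeness for GATs).** For $k$ edge flips, (2) is informative if and only if
$$2k\sum_{t=0}^{L-1}\mu^t<N.$$

The degree-free estimates come from a finer statement, which charges each changed edge for the attention it receives. Let $H^{(t)}$ be the representations computed on $S$. For a head of layer $t$, the removed and added masses of [1] are
$$
r_i=\sum_{j\in\mathcal N_S(i)\setminus\mathcal N_{\widehat S}(i)}P_{ij}(S,H^{(t)}),\qquad
u_i=\sum_{j\in\mathcal N_{\widehat S}(i)\setminus\mathcal N_S(i)}P_{ij}(\widehat S,H^{(t)}).
$$
Let $\tau_i^{(t)}$ be the largest value of $\max\{r_i,u_i\}$ over the heads, and set
$$
M_t=\sum_i d_i(\widehat S)\,\tau_i^{(t)}\quad(t\le L-2),\qquad M_{L-1}=\sum_i\tau_i^{(L-1)}.
$$
These quantities use only the unperturbed representations.

**Theorem 2 (Stability through attention masses).** Under the assumptions of Theorem 1, let
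$$Y=M_{L-1}+(1+2\kappa+\nu)\sum_{t=0}^{L-2}\lambda^{L-2-t}M_t .$$
Then
$$
\Delta\le2B_L\min\{Y,\sqrt Y\} \tag{4}
$$
and
$$
\Delta\le\pi B_L\Bigl(\sqrt{M_{L-1}}+(1+\kappa+\nu)\sum_{t=0}^{L-2}\theta^{L-2-t}\sqrt{M_t}\Bigr). \tag{5}
$$

### 3.2 Optimality for GATv1

Let $C(L,d,\kappa)$ be the best constant in $\Delta\le C\,\delta B_L$ in the setting of [1]. It is the supremum of $\Delta/(\delta B_L)$ over all single-head GATv1 networks and inputs with $\max_r\kappa_r\le\kappa$, and all pairs of distinct graphs with neighborhoods of size at most $d$.

**Theorem 3 (The optimal constant).**

(a) There is an absolute constant $c>0$ such that, for all $L\ge1$, $d\ge2$ and $\kappa\ge0$,
$$
(c\,\Lambda)^{L-1}\le C(L,d,\kappa)^2\le4\,(4\Lambda)^{L-1},\qquad \Lambda=\min\{d,(1+\kappa)e^{2\kappa}\}.
$$

(b) For every $\varepsilon\in(0,1)$ there is $A\ge1$ such that, if $\kappa\ge A$ and $d\ge A\kappa e^{2\kappa}$, then for all $L\ge1$,
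$$
C(L,d,\kappa)^2\ge\Bigl(\frac{\varepsilon}{48}\Bigr)^2\Bigl((1-\varepsilon)\,\frac{2\kappa}{e}\,e^{2\kappa}\Bigr)^{L-1}.
$$

(c) With $G=\sum_{t<L}(d-2)^t$,
$$2G\le\sup_\kappa C(L,d,\kappa)^2\le4G.$$
Moreover, for every $k$ there are instances with $k$ deletions and $N=k(G+1)$ in which $\Delta/U_{\rm diam}$ is arbitrarily close to $\sqrt{G/(G+1)}$.

For unrestricted degrees, (3) and part (b) show that the lower and upper limits of $C^{1/L}$ as $L\to\infty$ are both
$$(1+o(1))\sqrt{2\kappa/e}\;e^\kappa\qquad(\kappa\to\infty).$$
So the rate $\theta$ is asymptotically optimal, including its leading constant. Part (c) shows that, for unrestricted gain, about twice the budget of Corollary 1.1 can nearly exhaust the diameter bound when $G$ is large.

Multiplying worst-case Euclidean Lipschitz constants of single layers cannot give this rate. Take the two-cluster example of [9] with scalar scores $\kappa y$: a complete graph with one node at $1$ and $e^{2\kappa}\in\mathbb N$ nodes at $-1$. Every attention average has derivative $(1+\kappa)/2$ with respect to the first node. The one-layer constant is therefore at least $(1+\kappa)e^\kappa/2$, which exceeds $\theta$ by a factor of order $\sqrt\kappa$.

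## 4 Numerical Illustration

**Setup.** We evaluate the formulas for edge deletions, at the graph parameters of the datasets used in [1]. No network is trained, and we take $\kappa_r=\nu=\kappa$. Cora has $N=2708$ and $d=169$.

| $\kappa$ | per-layer factor in (1) | $\min\{\sqrt\mu,\theta\}$ | budget, $L=2$ | budget, $L=3$ |
|---|---|---|---|---|
| 0.5 | 252 | 2.43 | 173 | 25 |
| 1 | 491 | 4.58 | 44 | 1 |
| 2 | 970 | 12.9 | 8 | 0 |

*Table 1: Cora parameters. The budget is the largest number of deletions for which (2) is informative. For (1) it is always zero.*

**Results.** On Cora the per-layer factor drops by about two orders of magnitude, although the worst-case budget still shrinks quickly with depth. On graphs of maximum degree $3$, such as the MUTAG graphs in [1], we have $\mu\le2$. For $L=2$, bound (2) is then informative whenever $6k<N$. Such graphs have at most $3N/2$ edges, so this covers every deletion of up to 10% of the edges, for all weights and features.

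## 5 Conclusion and Future Work

Up to an absolute factor, each attention layer multiplies the worst-case squared drift by the smaller of $d$ and $(1+\kappa)e^{2\kappa}$. We identified the leading constant for large gain and unrestricted degree, and the exact exponential rate for unrestricted gain. The exact rate when $d$ is comparable to $\kappa e^{2\kappa}$ remains open. Our lower bounds use the identity activation, which the setting of [1] allows. A specific activation such as ReLU may admit a smaller rate.

## References

[1] A. Gany, P. Landrier, B. Cautis, L. V. S. Lakshmanan, S. Maniu. On the informativeness of structural stability bounds for GNNs: GINs versus GATs. arXiv:2611.25603, 2026.

[2] F. Gama, J. Bruna, A. Ribeiro. Stability properties of graph neural networks. *IEEE Trans. Signal Processing*, 2020.

[3] H. Kenlay, D. Thanou, X. Dong. On the stability of graph convolutional neural networks under edge rewiring. *ICASSP*, 2021.

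[4] C.-Y. Chuang, S. Jegelka. Tree Mover's Distance: bridging graph metrics and stability of graph neural networks. *NeurIPS*, 2022.

[5] E. Chien, C. Pan, O. Milenkovic. Certified graph unlearning. arXiv:2206.09140, 2022.

[6] R. S. Srinivasa, C. Xiao, L. Glass, J. Romberg, J. Sun. Fast graph attention networks using effective resistance based graph sparsification. arXiv:2006.08796, 2020.

[7] H. Kim, G. Papamakarios, A. Mnih. The Lipschitz constant of self-attention. *ICML*, 2021.

[8] G. Dasoulas, K. Scaman, A. Virmaux. Lipschitz normalization for self-attention layers with application to graph neural networks. *ICML*, 2021.

[9] V. Castin, P. Ablin, G. Peyré. How smooth is attention? *ICML*, 2024.

[10] B. Geshkovski, C. Letrouit, Y. Polyanskiy, P. Rigollet. The emergence of clusters in self-attention dynamics. *NeurIPS*, 2023.

[11] P. Veličković, G. Cucurull, A. Casanova, A. Romero, P. Liò, Y. Bengio. Graph attention networks. *ICLR*, 2018.

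[12] S. Brody, U. Alon, E. Yahav. How attentive are graph attention networks? *ICLR*, 2022.

## A Stability analysis of Graph Attention Networks

**Normalization.** Divide $H^{(\ell)}$ by $B_\ell$. On a graph $T$, a layer becomes a map
$$
F_T(x)_i=\Psi\bigl((m_i^h)_h\bigr),\qquad m_i^h=\sum_jP^h_{ij}x_j .
$$
By the definition of $w_\ell$,
$$
\Psi(0)=0,\qquad|\Psi(m)-\Psi(m')|^2\le\sum_h\omega_h|m^h-m'^h|^2, \tag{6}
$$
where the weights $\omega_h$ are proportional to $\|W^{\ell,h}\|_{op}^2$ and sum to one. For averaged heads, this uses the convexity of $|\cdot|^2$.

By induction, all normalized rows lie in the closed unit ball. There the scores are $\nu$-Lipschitz in the first argument and $\kappa$-Lipschitz in the second. Since $g(x_i,x_j)-g(x_i,x_k)\le\kappa(1+|x_j|)$ for every $k$,
$$
P^h_{ij}\le\frac{e^{\kappa(1+|x_j|)}}{d_i(T)}\le\frac{e^{2\kappa}}{d_i(T)}. \tag{7}
$$

**A metric on representations.** Fix $R>1$, which will tend to $1$, and put $\rho(y)=\sqrt{R^2-|y|^2}$. For any convex combination $m=\sum_jp_jx_j$,
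$$
\rho(m)^2=\sum_jp_j\rho(x_j)^2+\sum_jp_j|x_j-m|^2. \tag{8}
$$
For positive node weights $c=(c_i)$, define
$$
\operatorname{dist}_c(x,x')=\inf\int_0^1\Bigl(\sum_ic_i\frac{|\dot x_i(t)|^2}{\rho(x_i(t))^2}\Bigr)^{1/2}dt .
$$
The infimum is over Lipschitz paths from $x$ to $x'$ whose rows stay in the unit ball. This distance satisfies the triangle inequality, and $\|x-x'\|_F\le R\operatorname{dist}_{\mathbf 1}(x,x')$.

Every quantity differentiated below is Lipschitz in $t$, and statements about derivatives hold almost everywhere. If $y=\Psi(m)$, then (6) gives $|\dot y|^2\le\sum_h\omega_h|\dot m^h|^2$ and $\rho(y)^2\ge\sum_h\omega_h\rho(m^h)^2$. Hence
$$
|\dot y|\le\max_h|\dot m^h|,\qquad
\frac{|\dot y|}{\rho(y)}\le\max_h\frac{|\dot m^h|}{\rho(m^h)}. \tag{9}
$$

### A.1 Preliminary lemmas

**Lemma 4 (One layer on a fixed graph).** Let $d_i=d_i(T)$, $\mathbf d=(d_i)$, $y=F_T(x)$ and $y'=F_T(x')$. Then
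$$
\sum_id_i|y_i-y_i'|\le\lambda\sum_id_i|x_i-x_i'|,\qquad
\sum_i|y_i-y_i'|\le(1+2\kappa+\nu)\sum_id_i|x_i-x_i'|. \tag{10}
$$
Furthermore, with $\theta_R=\nu R+e^\kappa\sqrt{1+\kappa^2(R^2-1)+2\kappa/e}$,
$$
\operatorname{dist}_{\mathbf d}(y,y')\le\theta_R\operatorname{dist}_{\mathbf d}(x,x'),\qquad
\operatorname{dist}_{\mathbf 1}(y,y')\le(1+\kappa R+\nu R)\operatorname{dist}_{\mathbf d}(x,x'). \tag{11}
$$

*Proof.* Take a path $x(t)$ and its image $y(t)$. Fix a node $i$ and a head, with weights $p_j$, scores $g_j$ and average $m$. Differentiating the softmax gives
$$\dot m=\sum_jp_j\dot x_j+\sum_jp_j\dot g_j(x_j-m).$$
Since $|\dot g_j|\le\nu|\dot x_i|+\kappa|\dot x_j|$,
$$
|\dot m|\le\sum_jp_j\bigl(1+\kappa|x_j-m|\bigr)|\dot x_j|+\nu|\dot x_i|\sum_jp_j|x_j-m|. \tag{12}
$$

We have $|x_j-m|\le2$ and $\sum_jp_j|x_j-m|\le(\sum_jp_j|x_j|^2)^{1/2}\le1$. By (7) and (9),
$$
|\dot y_i|\le(1+2\kappa)\min\Bigl\{1,\frac{e^{2\kappa}}{d_i}\Bigr\}\sum_{j\in\mathcal N_T(i)}|\dot x_j|+\nu|\dot x_i| .
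$$
Each $j$ belongs to exactly $d_j$ neighborhoods. Summing over $i$ with weights $d_i$ or $1$, and integrating along the straight path, proves (10).

For (11), write $\rho_j=\rho(x_j)$ and $v_j=|\dot x_j|/\rho_j$. By Cauchy–Schwarz and (8), the first sum in (12) satisfies
$$
\sum_jp_j\bigl(\rho_j\cdot v_j+|x_j-m|\cdot\kappa\rho_jv_j\bigr)
\le\rho(m)\Bigl(\sum_jp_j(1+\kappa^2\rho_j^2)v_j^2\Bigr)^{1/2}.
$$
The last term of (12) is at most $\nu Rv_i\,\rho(m)$, again by (8).

Put $s=\kappa(1-|x_j|)\ge0$. Then $p_j\le e^{2\kappa-s}/d_i$ by (7), and $\kappa^2\rho_j^2\le\kappa^2(R^2-1)+2\kappa s$. Using $se^{-s}\le1/e$, or alternatively $p_j\le1$, we obtain
$$
p_j(1+\kappa^2\rho_j^2)\le\Gamma_i:=\min\Bigl\{\frac{(\theta_R-\nu R)^2}{d_i},\ (1+\kappa R)^2\Bigr\}.
$$
This bound does not depend on the head, so (9) gives
$$
\frac{|\dot y_i|}{\rho(y_i)}\le\Bigl(\Gamma_i\sum_{j\in\mathcal N_T(i)}v_j^2\Bigr)^{1/2}+\nu Rv_i .
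$$
Apply Minkowski's inequality with weights $d_i$ or $1$, and use $\sum_i\sum_{j\in\mathcal N_T(i)}v_j^2=\sum_jd_jv_j^2$. Integrating and taking the infimum over paths proves (11). ∎

**Lemma 5 (Changing the graph at fixed representations).** Let $y=F_S(x)$ and $\widehat y=F_{\widehat S}(x)$. Let $\tau_i$ be the largest value of $\max\{r_i,u_i\}$ over the heads, computed at $x$. Then, for all positive weights $c$,
$$
|y_i-\widehat y_i|\le2\tau_i,\qquad
\operatorname{dist}_c(y,\widehat y)\le\pi\Bigl(\sum_ic_i\tau_i\Bigr)^{1/2}.
$$

*Proof.* Fix a node and a head, with attention rows $p$ and $\widehat p$. On the common neighbors these rows are proportional, with total masses $1-r_i$ and $1-u_i$. Hence $\sum_j\min\{p_j,\widehat p_j\}=1-\max\{r_i,u_i\}$, which is the total-variation identity of [1]. The positive and negative parts of $\widehat p-p$ thus each have mass at most $\tau_i$. With (6), this gives the first claim.

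For every node and head, set $p(t)=(1-t)p+t\widehat p$ and $m(t)=\sum_jp_j(t)x_j$. Applying $\Psi$ gives a path from $y$ to $\widehat y$. Since $\dot m=\sum_j(\widehat p_j-p_j)(x_j-m)$, Cauchy–Schwarz and (8) give, for $0<t<1$,
$$
\frac{|\dot m|^2}{\rho(m)^2}\le\sum_{j:\,p_j\ne\widehat p_j}\frac{(\widehat p_j-p_j)^2}{p_j(t)}
\le\frac{\tau_i}{t}+\frac{\tau_i}{1-t}=\frac{\tau_i}{t(1-t)}.
$$
Here we used $p_j(t)\ge t(\widehat p_j-p_j)$ when $\widehat p_j>p_j$, and $p_j(t)\ge(1-t)(p_j-\widehat p_j)$ otherwise. The second claim follows from (9) and $\int_0^1(t(1-t))^{-1/2}dt=\pi$. ∎

**Lemma 6 (Total attention mass).** We have $M_{L-1}\le\delta^2$, and $M_t\le e^{2\kappa}\delta^2$ for $t\le L-2$.

*Proof.* Suppose node $i$ gains $k_i^+$ neighbors and loses $k_i^-$, so that $\sum_i(k_i^++k_i^-)=\delta^2$. We have $\tau_i\le1$, and $\tau_i=0$ if $k_i^++k_i^-=0$. This gives the first claim.

By (7), $d_i(\widehat S)u_i\le e^{2\kappa}k_i^+$. Also,
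$$
d_i(\widehat S)\,r_i\le d_i(S)\,r_i+k_i^+\le e^{2\kappa}k_i^-+k_i^+ .
$$
Thus $d_i(\widehat S)\tau_i\le e^{2\kappa}(k_i^++k_i^-)$, and we sum over $i$. ∎

**Lemma 7 (Locality).** Let $\mathcal U$ be the set of endpoints of flipped edges, and measure distances in the graph of common edges. After $\ell$ layers, the two runs agree at every node whose distance from $\mathcal U$ is at least $\ell$. At most $\delta^2\sum_{t<L}(d-2)^t$ output rows differ.

*Proof.* The first claim is clear for $\ell=0$. A node at distance at least $\ell+1$ has the same neighborhood in both graphs, and that neighborhood lies at distance at least $\ell$. This gives the induction step.

Next, $|\mathcal U|\le\delta^2$. A node of $\mathcal U$ is incident to a flipped edge, so it is incident to at most $d-2$ common edges. A node at distance $t\ge1$ has a neighbor at distance $t-1$, so it has at most $d-2$ neighbors at distance $t+1$. Hence at most $\delta^2(d-2)^t$ nodes lie at distance $t$. ∎

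### A.2 Global structural stability

*Proof of Theorem 2.* Let $x^\ell$ and $\widehat x^\ell$ be the normalized representations on $S$ and $\widehat S$, and let $d_i=d_i(\widehat S)$. Set
$$
E_\ell=\sum_id_i|x_i^\ell-\widehat x_i^\ell|,\qquad
E'_\ell=\operatorname{dist}_{\mathbf d}(x^\ell,\widehat x^\ell),
$$
so that $E_0=E_0'=0$. Insert $F_{\widehat S}(x^\ell)$ between $F_S(x^\ell)$ and $F_{\widehat S}(\widehat x^\ell)$. Lemmas 4 and 5 give, for $\ell\le L-2$,
$$
E_{\ell+1}\le2M_\ell+\lambda E_\ell,\qquad
E'_{\ell+1}\le\pi\sqrt{M_\ell}+\theta_RE'_\ell .
$$

At the last layer, use the unweighted estimates instead. The first recursion yields
$$
\sum_i|x_i^L-\widehat x_i^L|\le2M_{L-1}+(1+2\kappa+\nu)E_{L-1}\le2Y .
$$
Each summand is at most $2$, so the sum of their squares is at most $\min\{4Y^2,4Y\}$. This is (4). Similarly,
$$
\frac{\Delta}{B_L}\le R\Bigl(\pi\sqrt{M_{L-1}}+(1+\kappa R+\nu R)E'_{L-1}\Bigr).
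$$
Unrolling the second recursion and letting $R\downarrow1$ gives (5). ∎

*Proof of Theorem 1.* Lemma 6 gives $Y\le\delta^2\sum_{t<L}\lambda^t$, so (4) implies (2) with $\lambda$ in place of $\mu$. Each output row moves by at most $2B_L$, so Lemma 7 gives (2) with $d-2$ in place of $\mu$. Together these prove (2). Finally, (3) follows from (5) and Lemma 6. ∎

## B Optimality of the bounds

**The network.** For Theorem 3(b) we use scalar features in $[-1,1]$, the identity activation, slope $1$, $W=-1$ and $a=(0,-\kappa)^\top$. Every layer acts by
$$
y_i\longmapsto-\frac{\sum_{j\in\mathcal N(i)}y_je^{\kappa y_j}}{\sum_{j\in\mathcal N(i)}e^{\kappa y_j}} .
$$
Our inputs have $\|X\|_{2,\infty}=1$, so $B_\ell=1$ and $\kappa_\ell=\kappa$. "Time $\ell$" means after $\ell$ layers.

Let $0<\eta\le1/100$ and $\alpha=\eta/\kappa$, and take $\kappa\ge3$ large enough that $e^{-\kappa}\le\alpha$. Put $b=\lceil e^{2\kappa}/\alpha\rceil$. A value is *high* if it is at least $1-26\alpha$, and *low* if it is at most $-1+30\alpha$. A high value exceeds a low one by at least $1$.

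To *attach* a rooted tree means to join its root by one edge to a node outside the tree. The tree has no other outside edge.

### B.1 Trees with prescribed behavior

**Lemma 8 (Timers).** Let $T\ge0$, and let $\mathcal A\subseteq\{0,\dots,T\}$ be a set of times of the same parity, possibly empty. There is a finite rooted tree, with inputs $\pm1$ and at most $2b$ children per node, with the following property. However the tree is attached, its root is high at the times in $\mathcal A$ and low at all other times up to $T$.

*Proof.* We first build an *oscillator*: a complete $b$-ary tree of depth $T$ with constant input $\xi\in\{\pm1\}$. We claim that, when $r+\ell\le T$, a node of depth $r$ is within $f_r=2(2\alpha)^{r+1}$ of $(-1)^\ell\xi$ at time $\ell$. This holds at time $0$. It also holds trivially for the outside node, with $r=-1$ and $f_{-1}=2$.

An internal node gives attention at most $e^{2\kappa}/b\le\alpha$ to its parent, and at most $\alpha$ to itself. Its next deviation is therefore at most
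$$
\alpha f_{r-1}+\alpha f_r+f_{r+1}=(\tfrac12+3\alpha)f_r\le f_r .
$$
This proves the claim. In particular, the root stays within $4\alpha$ of $(-1)^\ell\xi$ up to time $T$.

We now prove the lemma by induction on $T$. For $T=0$ a single node suffices. For $T\ge1$, choose a parity class $\Pi\supseteq\mathcal A$ and let
$$
\mathcal A'=\{0\le\ell\le T-1:\ \ell\notin\Pi,\ \ell+1\notin\mathcal A\}.
$$
Take a new root, with input $1$ if $0\in\mathcal A$ and $-1$ otherwise. Attach to it $b$ copies of the timer for $(\mathcal A',T-1)$, and $b$ copies of the oscillator that is near $1$ at the times in $\Pi$.

Fix $\ell\le T-1$. By symmetry, the timer children share a value $y$ at time $\ell$, and the oscillator children share a value $y'$. The new root gives total attention at most $2e^{2\kappa}/(2b)\le\alpha$ to itself and its outside neighbor. Its next value is thus within $2\alpha$ of $-\bar y$, where
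$$\bar y=\frac{ye^{\kappa y}+y'e^{\kappa y'}}{e^{\kappa y}+e^{\kappa y'}}.$$

- If $\ell+1\in\mathcal A$, then $y\le-1+30\alpha$ and $y'\le-1+4\alpha$. Since $e^{30\eta}\le2$, the weight of $y$ in $\bar y$ is at most $2/3$. Hence $\bar y\le-1+24\alpha$, and the next value is high.
- If $\ell+1\notin\mathcal A$, then $\ell$ lies in exactly one of $\Pi$ and $\mathcal A'$. So one of $y,y'$ is high and the other is low. The low one has weight at most $e^{-\kappa}\le\alpha$. Hence $\bar y\ge1-28\alpha$, and the next value is low. ∎

### B.2 The extremal graphs

*Proof of Theorem 3(b).* Put
$$
\gamma=\varepsilon/6,\quad s_*=1-2\gamma,\quad z=s_*e^{s_*},\quad I=[s_*-\gamma,s_*+\gamma],\quad \varphi(s)=ze^{-s}.
$$
Then $2/3\le z\le e$, $I\subset[0,1]$ and $\varphi(s_*)=s_*$. On $I$,
$$
1-3\gamma<s_*e^{-\gamma}\le-\varphi'\le s_*e^{\gamma}<1. \tag{13}
$$
In particular, $\varphi$ maps $I$ into its interior. Below we choose $\eta$ small and then $\kappa$ large, in terms of $\varepsilon$ alone.

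**Construction.** Let $D=\lceil2\kappa e^{2\kappa}/z\rceil$ and $Q=\lceil e^{2\kappa}\rceil$. The *main tree* is the complete $D$-ary tree with levels $0,\dots,L-1$ and all inputs $-1$. To each node of level $t$, attach $Q$ copies of a timer for the even times below $t$, and $Q$ copies of a timer for the odd times below $t$. All timers have $T=L$, and the same two timers are used throughout a level.

Add two further nodes, with inputs $1-(s_*-\gamma)/\kappa$ and $1-(s_*+\gamma)/\kappa$. The root of the main tree is joined to the first in $S$ and to the second in $\widehat S$. In each graph, we call that node the parent of the root.

Then $\delta=2$. Neighborhoods have size at most $\max\{2b,D+2Q\}+2$, which is at most $A\kappa e^{2\kappa}$ for a suitable $A=A(\varepsilon)$.

**Step 1: in both graphs, level $t$ is low at times $0,\dots,t$.** This holds at time $0$. Suppose it holds at time $\ell$, and consider a node of level $t>\ell$. Exactly $Q$ of its timers are high. Its other timers, its children in the main tree and the node itself are low. Its parent has some value in $[-1,1]$. The attention it gives to nodes other than the high timers is therefore at most
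$$
\frac{(D+Q+1)e^{-\kappa}+e^{26\eta}}{Q}=O(\kappa e^{-\kappa}).
$$
For large $\kappa$ this is at most $\alpha$. The next value is then at most $-1+28\alpha$, which is low.

**Step 2: a scalar recursion.** Consider a node of level $t$ at time $t$. By Step 1 and Lemma 8, every member of its attention neighborhood other than its parent is low. By Lemma 7, these members have the same values $y_j$ in both graphs. Summing over them, define
$$
\zeta=e^{-\kappa}\sum_je^{\kappa y_j},\qquad
\beta=\kappa\Bigl(1+\frac{\sum_jy_je^{\kappa y_j}}{\sum_je^{\kappa y_j}}\Bigr).
$$
If there are $n$ such members, then
$$
0\le\beta\le30\eta,\qquad ne^{-2\kappa}\le\zeta\le e^{30\eta}\,ne^{-2\kappa}. \tag{14}
$$
If the parent has value $1-s/\kappa$ at time $t$, the node has value $1-\varphi_t(s)/\kappa$ at time $t+1$, where
$$
\varphi_t(s)=\beta+\Bigl(2-\frac{\beta+s}{\kappa}\Bigr)\frac{\kappa e^{-s}}{e^{-s}+\zeta}. \tag{15}
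$$
By symmetry, $\varphi_t$ is the same for all nodes of level $t$. The two runs thus obey $s_{t+1}=\varphi_t(s_t)$ and $\widehat s_{t+1}=\varphi_t(\widehat s_t)$, starting from the two endpoints of $I$.

**Step 3: the gap survives the inner levels.** For $t\le L-2$ we have $n=D+2Q+1$, so $ne^{-2\kappa}/\kappa\to2/z$ as $\kappa\to\infty$. Expression (15) is a smooth function of $(s,\beta,1/\kappa,\zeta/\kappa)$ near the compact set $I\times\{(0,0,2/z)\}$, and on that set it equals $\varphi(s)$.

By (13) and (14), for small $\eta$ and large $\kappa$ we have $\varphi_t(I)\subseteq I$ and $\varphi_t'\le-(1-3\gamma)$ on $I$. These choices do not depend on $t$ or $L$. Consequently,
$$
s_{L-1},\widehat s_{L-1}\in I,\qquad|s_{L-1}-\widehat s_{L-1}|\ge2\gamma(1-3\gamma)^{L-1}.
$$

**Step 4: the last level amplifies the gap.** For $t=L-1$ we have $n=2Q+1$, so $\zeta\in[2,3]$ for large $\kappa$. For $s\in I$, the attention $p=1/(1+\zeta e^s)$ given to the parent lies in $[1/10,1/3]$. Hence
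$$
-\frac{\varphi_{L-1}'(s)}{\kappa}=\frac p\kappa+\Bigl(2-\frac{\beta+s}{\kappa}\Bigr)p(1-p)\ge\frac32\cdot\frac9{100}>\frac18 .
$$
The output at each of the $D^{L-1}$ nodes of the last level therefore moves by at least $\frac\gamma4(1-3\gamma)^{L-1}$. Since $\delta=2$,
$$
C(L,d,\kappa)^2\ge(\gamma/8)^2\bigl((1-3\gamma)^2D\bigr)^{L-1}.
$$
The claim follows from $(1-3\gamma)^2\ge1-\varepsilon$ and $D\ge2\kappa e^{2\kappa}/e$. ∎

*Proof of Theorem 3(a).* With $\nu=\kappa$ we have $\mu\le3\Lambda$ and $\Lambda\ge1$. Thus $\sum_{t<L}\mu^t\le(1+\mu)^{L-1}\le(4\Lambda)^{L-1}$, and (2) gives the upper bound.

For the lower bound, first take two nodes with inputs $\pm1$, with $a=0$, $W=1$ and the identity activation. Joining them changes the output from $(1,-1)$ to $(0,0)$. So $C\ge1$ always, which settles the case $L=1$.

Now let $L\ge2$, and let $A$ be the constant of part (b) for $\varepsilon=1/2$. Define $\kappa'\in[0,\kappa]$ by $\kappa'e^{2\kappa'}=\min\{d/A,\kappa e^{2\kappa}\}$.

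If $\kappa'<A$, then $\kappa<A$ or $d<A^2e^{2A}$. So $\Lambda$ is bounded by an absolute constant, and $C\ge1$ suffices for small enough $c$.

If $\kappa'\ge A$, then $\kappa\ge1$ and $\kappa'e^{2\kappa'}\ge\Lambda/(2A)$. By part (b),
$$
C(L,d,\kappa)^2\ge C(L,d,\kappa')^2\ge\frac1{96^2}\Bigl(\frac{\Lambda}{2eA}\Bigr)^{L-1}\ge\Bigl(\frac{\Lambda}{2\cdot96^2\,eA}\Bigr)^{L-1}. \qquad ∎
$$

*Proof of Theorem 3(c).* The upper bound follows from (2). For the lower bound, take the complete $(d-2)$-ary tree with levels $0,\dots,L-1$, which is a single node when $d=2$. It has $G$ nodes, all given input $-1$. Add a node with input $1$, joined to the root in $S$ and isolated in $\widehat S$. Use $W=1$, $a=(0,\kappa)^\top$, the identity activation and any slope in $[0,1]$.

On $\widehat S$ no value ever changes. On $S$, let $\kappa\to\infty$. If one value in a neighborhood tends to $1$, then for each fixed $\epsilon\in(0,1)$ the attention given to values below $1-\epsilon$ tends to $0$. The next value thus also tends to $1$. By induction on the layer, every output tends to $1$, so $\Delta^2\to4G$ while $\delta^2=2$.

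With $k$ disjoint copies we get $N=k(G+1)$ and $\Delta^2\to4kG$, which proves the last assertion. ∎

**Remark (Other slopes).** The construction for part (b) uses slope $1$. Any slope in $[0,1]$ gives the same asymptotic rate if the query gain may be $\nu=\kappa^2$. Replace each input $y$ by $(y\sqrt{1-\kappa^{-2}},\,\kappa^{-1})$, and take $W=\operatorname{diag}(-1,1)$ and $a=(0,\kappa^2,-\kappa,0)^\top$.

The second coordinate stays constant. The argument of the LeakyReLU is $\kappa+\tilde\kappa y_j\ge0$, where $\tilde\kappa=\sqrt{\kappa^2-1}$. So $y$ follows the dynamics above with $\tilde\kappa$ in place of $\kappa$. As $\kappa\to\infty$, we have $\tilde\kappa e^{2\tilde\kappa}\sim\kappa e^{2\kappa}$, and $\theta\sim\sqrt{2\kappa/e}\,e^\kappa$ still holds for $\nu=\kappa^2$.
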